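# A Lyapunov Convexity Theorem for Generalized Systems with Infinite Dimensional Image and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex generalized systems in which a continuum of agents contributes additively, through a bounded integrand, to a continuum of constraints. The image lies in $L^p$, $1\le p<\infty$. We prove that all the systems with a given pattern of interaction are subconvexlike, with respect to the quasi interior of the positive cone, iff almost no constraint gives positive weight to a single agent and almost every agent enters finitely many constraints. In this case, every point of the closed convex hull of the image is attained up to any strictly positive pointwise tolerance, although in general not exactly. The proof rests on a purification theorem for finitely many marginals, none of which identifies the agent. We deduce a theorem of the alternative and, under a quasi interior Slater condition, results on duality and on vector dynamic variational inequalities. We also obtain a Birkhoff–von Neumann theorem, with arbitrarily small distortion of the marginals, for measures that vanish on graphs.

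**Keywords** Image space · Lyapunov convexity theorem · Quasi interior · Purification · Dynamic variational inequality

**Mathematics Subject Classification** 90C46 · 90C26 · 28B05 · 90C29

## 1 Introduction

Image space analysis expresses optimality and equilibrium as the impossibility of a generalized system, and studies the latter by separation [1, 2]. When the constraints are imposed at almost every instant, the image lies in $L^p$ and the ordering cone has no interior. For this situation Li and Mastroeni [3] developed a theory based on the quasi relative interior [4]. Its convexity hypothesis asks that the image, or the cone it generates, become convex when the quasi relative interior of the ordering cone is added. This raises a basic question: *which nonconvex systems with infinite dimensional image have this property?*

In finite dimension, the main source of nonconvex systems with a convex image is Lyapunov's theorem [5], together with the purification theorem of Dvoretzky, Wald and Wolfowitz [6]. In infinite dimension Lyapunov's theorem fails whenever the integration operator is injective [7]. Three kinds of substitutes are known.

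- The *closure* of the image is convex under mild assumptions [8–10]. This does not settle the question, since an error that is small in norm can violate a pointwise constraint.
- The image is convex if the space of agents is sufficiently nonseparable [11, 12]. This excludes Lebesgue measure.
- The image is convex for one conditional expectation [13] and for special families of marginals, such as coordinates or linear projections under a joint density [14–16]. For general marginals this is false, already for two of them, by a construction of Losert [17].

We answer the question for the systems
$$G(x)(s)=\int_\Omega g(\omega,s,x(\omega))\,\kappa_s(d\omega),$$
where $\omega$ is an agent, $x(\omega)$ its decision, $s$ the index of a constraint, and $g$ a bounded Borel function. Theorem 4.1 characterizes the kernels $\kappa$ for which all these systems are subconvexlike. The class contains finite families of marginals with no independence, joint density or geometric structure, including those of Losert type. For the latter, subconvexlikeness in the sense of [3] holds while convexlikeness fails.

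The main tool is Theorem 3.1. It writes a randomized decision as a lottery over deterministic ones, each of which reproduces finitely many anonymous marginals within a prescribed pointwise tolerance. The proof uses the random signs of Aumann et al. [9] and the Baire category method of Cellina [18], in the form based on points of continuity [19]. See [20] for a category proof of Lyapunov's theorem. The additional idea is to choose a topology in which strict feasibility is a $G_\delta$ condition, while oscillations confined to the slack constraints converge to zero. We are not aware of earlier versions of Theorems 3.1 and 4.1.

Section 2 fixes the notation, and Section 3 proves the purification theorem. Section 4 contains the characterization and a theorem of the alternative. Section 5 treats vector quasi optimization problems, vector dynamic variational inequalities and assignment problems.

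## 2 Preliminaries

Throughout, $\Omega,S,U,Z$ are standard Borel spaces, and all given sets and maps are Borel. We write $\mathcal P(Z)$ for the probability measures on $Z$, $\tau_*\nu$ for the image of a measure $\nu$ under a map $\tau$, and $|\cdot|$ for the maximum norm. For an $\mathbb R^r$-valued measure $\theta$, the inequality $|\theta|\le e\lambda$ means that $\theta$ has a $\lambda$-density of norm at most $e$.

Let $\lambda\in\mathcal P(S)$, $1\le p<\infty$ and $V:=L^p(\lambda,\mathbb R^r)$. Let $D$ be the cone of nonnegative elements of $V$ and $D^*$ its dual cone. The quasi interior $\operatorname{qi}D$ consists of the functions whose components are strictly positive a.e. [4].

**Definition 2.1** (see [3]) A mapping $G:K\to V$ is called

(i) *convexlike* if $G(K)+D$ is convex;

(ii) *subconvexlike* if $G(K)+\operatorname{qi}D$ is convex;

(iii) *generalized subconvexlike* if $\operatorname{cone}G(K)+\operatorname{qi}D$ is convex, where $\operatorname{cone}M:=\mathbb R_+M$;

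(iv) *closely convexlike* if $\operatorname{cl}(G(K)+D)$ is convex.

We use the following standard facts.

**Lemma 2.1** (see [21])

(i) *Countably many Borel maps from $Z$ into Polish spaces are continuous for some Polish topology on $Z$ with the same Borel sets.*

(ii) *If $X$ is Polish, so are its $G_\delta$ subsets, and so is $\mathcal P(X)$ with the weak topology.*

(iii) *A real lower semicontinuous function on a nonempty Polish space has a point of continuity.*

(iv) *Let $X,Y$ be Polish, $W\subseteq X\times Y$ Borel and $Q\in\mathcal P(X)$. The projection of $W$ on $X$ is $Q$-measurable. On a Borel subset of this projection having the same measure, there is a Borel map whose graph lies in $W$.*

(v) *The atoms of a Borel family of probability measures can be enumerated by Borel maps of the parameter.*

We identify each standard Borel space with a Borel subset of $\Delta:=\{0,1\}^{\mathbb N}$, and denote by $\mathcal J_n$ its partition into cylinders of length $n$. For a probability $\theta$, the number $\max_{J\in\mathcal J_n}\theta(J)$ decreases to the largest mass of a point. The number of cells of $\mathcal J_n$ with positive mass tends to infinity unless $\theta$ is carried by a finite set.

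Fix a map $\pi:Z\to\Omega$. A point $z$ represents an agent $\pi(z)$ together with one of its decisions. A measure $\nu\in\mathcal P(Z)$ is a randomized decision, and $\nu^\omega$ denotes its conditional measure given $\pi=\omega$.

**Definition 2.2** The measure $\nu$ is *pure* if $\nu^\omega$ is a Dirac measure for $\pi_*\nu$-a.e. $\omega$. A map $\tau:Z\to S$ is *anonymous* for $\nu$ if
$$\nu\{z:\pi(z)=a(\tau(z))\}=0\quad\text{for every Borel map } a:S\to\Omega .$$

By Lemma 2.1 (v), anonymity means that the conditional law of $\pi$ given $\tau$ is a.s. nonatomic. It is therefore equivalent to the convergence to zero of the decreasing sequence
$$\alpha_n(\nu,\tau):=\int\max_{J\in\mathcal J_n}\nu(\pi\in J\mid\tau)\,d\nu .$$
Anonymity passes to absolutely continuous measures and to convex combinations. If some map is anonymous, then $\pi_*\nu$ is nonatomic, so constant maps are anonymous too.

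The next lemma is the random sign argument of [9].

**Lemma 2.2** *Let $\tau_i$, $i\in\mathbb N$, be anonymous for $\nu$, and let $w_i:Z\to\mathbb R$ be bounded. There are $\sigma_n:\Omega\to\{-1,1\}$ such that $E_\nu[w_i\,(\sigma_n\circ\pi)\mid\tau_i]\to0$ in $L^2(\nu)$ for every $i$.*

*Proof* We may suppose that $|w_i|\le1$. Give independent fair signs to the cells of $\mathcal J_n$, and call the resulting function $\sigma$. The mean value of
$$\sum_i2^{-i}\big\|E_\nu[w_i\,(\sigma\circ\pi)\mid\tau_i]\big\|_2^2$$
is at most
$$\sum_i2^{-i}\int\sum_{J\in\mathcal J_n}\nu(\pi\in J\mid\tau_i)^2\,d\nu\le\sum_i2^{-i}\alpha_n(\nu,\tau_i),$$
which tends to zero. Take for $\sigma_n$ a realization that does not exceed the mean. □

## 3 Purification with a Pointwise Tolerance

In the next theorem, $\tau_1(z),\dots,\tau_m(z)$ are the constraints affected by $z$. They may depend on the decision as well as on the agent.

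**Theorem 3.1** *Let $\gamma\in\mathcal P(Z)$ and $\mu:=\pi_*\gamma$. Let $\tau_0,\tau_1,\dots,\tau_m:Z\to S$ be anonymous for $\gamma$, where $\tau_0=\rho\circ\pi$ for some $\rho:\Omega\to S$, and put $\lambda_j:=\tau_{j*}\gamma$. Let $g:Z\to\mathbb R^r$ be bounded and let $e:S\to\,]0,\infty[$.*

*Then there is a probability $Q$ on $\mathcal P(Z)$ such that $\gamma=\int\nu\,Q(d\nu)$, and $Q$-a.e. $\nu$ is pure and satisfies:*

(i) *$\pi_*\nu=\mu$ and $\tau_{0*}(g\nu)=\tau_{0*}(g\gamma)$;*

(ii) *$|\tau_{j*}(g\nu)-\tau_{j*}(g\gamma)|\le e\lambda_j$ for $j=1,\dots,m$;*

(iii) *$\tau_1,\dots,\tau_m$ are anonymous for $\nu$.*

*Proof* We may suppose that $\Omega=S=\Delta$, that $|g|\le1$, that one component of $g$ is the constant $1$, and that $e\le1/2$. Fix a Borel injection $\iota:Z\to[0,1]$. Give $Z$ a Polish topology for which $\pi$, $g$, $\iota$ and all the $\tau_j$ are continuous.

*Step 1: a Polish space of strictly feasible measures.* Let $\mathcal U$ consist of the components of $g$ and of the functions $1_J\circ\pi$, where $J$ is a cylinder. This is a countable set of bounded continuous functions.

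Let $\mathcal X$ be the set of $\nu\in\mathcal P(Z)$ that satisfy (i) and $\tau_{j*}\nu\ll\lambda_j$ for $1\le j\le m$. For such $\nu$, let $d_j(u,\nu)$ be the $\lambda_j$-density of $\tau_{j*}(u\nu)$. Give $\mathcal X$ the topology induced by the embedding
$$\nu\mapsto\big(\nu,(d_j(u,\nu))_{j,u}\big)\in\mathcal P(Z)\times\prod_{j=1}^m\prod_{u\in\mathcal U}L^1(\lambda_j).$$
The range is closed, because (i) and the identities
$$\int(\varphi\circ\tau_j)\,u\,d\nu=\int\varphi\,d_j(u,\nu)\,d\lambda_j,\qquad\varphi\in C(\Delta),$$
are preserved under limits. Hence $\mathcal X$ is Polish.

Define the slack
$$\varepsilon_j(\nu):=e-|d_j(g,\nu)-d_j(g,\gamma)|.$$
Let $\mathcal C$ be the set of $\nu\in\mathcal X$ that satisfy (iii) and have $\varepsilon_j(\nu)>0$ $\lambda_j$-a.e. for $1\le j\le m$. It contains $\gamma$, and its elements satisfy (i)–(iii).

The function $\nu\mapsto\lambda_j\{\varepsilon_j(\nu)\le0\}$ is upper semicontinuous on $\mathcal X$. So is $\nu\mapsto\inf_n\alpha_n(\nu,\tau_j)$, since
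$$\alpha_n(\nu,\tau_j)=\int\max_{J\in\mathcal J_n}d_j(1_J\circ\pi,\nu)\,d\lambda_j$$
is continuous. The set $\mathcal C$ is the common zero set of these nonnegative functions. Thus it is a $G_\delta$ set, and it is Polish.

Finally, put
$$\Phi(\nu):=\int\Big(\int\iota\,d\nu^\omega\Big)^2\mu(d\omega)=\sup_{\varphi\in C(\Delta)}\Big[2\int\iota\,(\varphi\circ\pi)\,d\nu-\int\varphi^2d\mu\Big].$$
This function is bounded and lower semicontinuous on $\mathcal C$.

*Step 2: splitting.* We claim that, if $\nu\in\mathcal C$ is not pure, there are $k\in\mathbb N$ and $\nu_n^\pm\in\mathcal C$ such that
$$\nu_n^\pm\to\nu,\qquad \frac{\nu_n^++\nu_n^-}2=\nu,\qquad\frac{\Phi(\nu_n^+)+\Phi(\nu_n^-)}2\ge\Phi(\nu)+\frac1k\quad\text{for all }n.\tag{1}$$

Choose Borel versions $\varepsilon_j$ of the slacks of $\nu$, and set
$$Z_\eta:=\{z:\varepsilon_j(\tau_j(z))\ge\eta,\ j=1,\dots,m\}.$$
Since $m$ is finite, $Z_\eta$ increases to a set of full $\nu$-measure as $\eta\downarrow0$. Hence there is $\eta\in\,]0,1]$ such that, for a nonnull set of $\omega$, the restriction of $\nu^\omega$ to $Z_\eta$ is not a multiple of a Dirac measure.

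Let $\bar\iota(\omega)$ be the mean of $\iota$ for this restriction, or $0$ if the restriction vanishes. Put $v:=(\iota-\bar\iota\circ\pi)1_{Z_\eta}$. Then $|v|\le1$ and
$$\int v\,d\nu^\omega=0,\qquad q(\omega):=\int\iota v\,d\nu^\omega=\int v^2d\nu^\omega,\qquad\int q^2d\mu>0.\tag{2}$$

The map $\tau_0$ is anonymous for $\nu$, because this property depends only on $\mu$. Lemma 2.2 therefore gives signs $\sigma_n$ such that
$$E_\nu[uv\,(\sigma_n\circ\pi)\mid\tau_j]\to0\ \text{ in }L^2(\nu),\qquad\int_J\sigma_n\,d\mu\to0,\tag{3}$$
for all $u\in\mathcal U$, all $0\le j\le m$ and all cylinders $J$.

We correct these signs in order to preserve (i). Put
$$w(\omega):=\int gv\,d\nu^\omega,\qquad M:=E_\mu[ww^{\top}\mid\rho],\qquad b_n:=E_\mu[w\sigma_n\mid\rho].$$
On almost every fibre of $\rho$, a vector of $\ker M$ is orthogonal to $w$ a.e., and hence to $b_n$. Thus $b_n=M\zeta_n$, where $\zeta_n:=M^\dagger b_n$ and $M^\dagger$ is the pseudoinverse. By (3), $\zeta_n\to0$ in measure. Define
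$$\tilde\sigma_n:=(\sigma_n-w^\top\zeta_n)\,1_{\{|\zeta_n|\le1/r\}}.$$
Since $\zeta_n$ is a function of $\rho$, we have
$$|\tilde\sigma_n|\le2,\qquad E_\mu[w\tilde\sigma_n\mid\rho]=0,\qquad\tilde\sigma_n-\sigma_n\to0\ \text{ in }L^2(\mu).\tag{4}$$

Now let $t:=\eta/4$ and
$$\nu_n^\pm:=\big(1\pm t\,v\,(\tilde\sigma_n\circ\pi)\big)\nu .$$
By (2) and (4), these are probability measures satisfying (i). They satisfy (iii) because they are absolutely continuous with respect to $\nu$. The function $v$ vanishes where $\varepsilon_j\circ\tau_j<\eta$, and $d_j(1,\nu)\le3/2$. Consequently,
$$|d_j(g,\nu_n^\pm)-d_j(g,\nu)|\le2t\,d_j(1,\nu)\,1_{\{\varepsilon_j\ge\eta\}}\le\tfrac34\,\varepsilon_j .$$
Hence $\nu_n^\pm\in\mathcal C$.

By (4), the relations (3) also hold for $\tilde\sigma_n$. The first gives $d_j(u,\nu_n^\pm)\to d_j(u,\nu)$ in $L^1(\lambda_j)$. The second shows that $\tilde\sigma_n\to0$ weakly in $L^2(\mu)$, so that $\nu_n^\pm\to\nu$ in $\mathcal P(Z)$. Thus $\nu_n^\pm\to\nu$ in $\mathcal C$. Finally,
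$$\frac{\Phi(\nu_n^+)+\Phi(\nu_n^-)}2-\Phi(\nu)=t^2\int\tilde\sigma_n^2q^2\,d\mu\to t^2\int q^2d\mu>0 .$$
After discarding finitely many terms we obtain (1).

*Step 3: the lottery.* The set
$$\mathcal M:=\Big\{Q\in\mathcal P(\mathcal C):\int\nu\,Q(d\nu)=\gamma\Big\}$$
is closed in $\mathcal P(\mathcal C)$ and contains $\delta_\gamma$. The function $Q\mapsto\int\Phi\,dQ$ is lower semicontinuous on $\mathcal M$, so it has a point of continuity $Q$.

Let $N_k$ be the set of $\nu\in\mathcal C$ that admit sequences as in (1). It is the projection of a Borel subset of $\mathcal C\times(\mathcal C^2)^{\mathbb N}$. Suppose that $Q(N_k)>0$. By Lemma 2.1 (iv), the sequences can be chosen as Borel functions of $\nu$ on a Borel set $N$ with $Q(N)>0$. Put
$$Q_n:=Q|_{\mathcal C\setminus N}+\frac12\int_N\big(\delta_{\nu_n^+}+\delta_{\nu_n^-}\big)\,Q(d\nu).$$
Then $Q_n\in\mathcal M$, and $Q_n\to Q$ by dominated convergence. However, $\int\Phi\,dQ_n\ge\int\Phi\,dQ+Q(N)/k$, which contradicts continuity at $Q$. Hence all the $N_k$ are null, and $Q$-a.e. $\nu$ is pure by Step 2. □

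**Remark 3.1** When $\rho$ is constant, (i) says that finitely many integrals are preserved exactly, as in [5, 6]. For general $\rho$ it is the conditional Lyapunov theorem [13]. The new part is that (ii) holds at the same time, with no assumption on the relative position of the $\tau_j$.

The next example shows that a second family of constraints cannot be preserved exactly, even if it depends on the agent alone. The phenomenon is due to Losert [17]. Potentials are used in a similar way by Kun [22].

**Example 3.1** Let $\mu$ be the product of the uniform measures on
$$\Omega:=[0,1]^2\times\prod_{n\ge1}\{1,\dots,2^n\},$$
and write $\omega=(t_1,t_2,k_1,k_2,\dots)$. Choose sets $B_n$, depending only on $(t_1,t_2,k_1,\dots,k_{n-1})$, whose indicators span a dense subspace of $L^1(\mu)$. For instance, list the finite dimensional rational boxes and insert empty sets where necessary. Put $l_n:=k_n+1_{B_n}$ and
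$$\rho_1:=(t_1,k_1,k_2,\dots),\qquad\rho_2:=(t_2,l_1,l_2,\dots).$$

Both maps are anonymous for $\mu$, with $\pi$ the identity. For $\rho_1$ this holds because $t_2$ is independent of it. For $\rho_2$, let $l_n'\in\{1,\dots,2^n\}$ be congruent to $l_n$ modulo $2^n$. The variables $t_1,t_2,l_1',l_2',\dots$ are independent, so $\rho_2':=(t_2,l_1',l_2',\dots)$ is anonymous. By the Borel–Cantelli lemma, a.s. $l_n\ne l'_n$ for only finitely many $n$. Hence, up to a null set, $\Omega$ is a countable union of sets on each of which $\rho_2$ is a Borel function of $\rho_2'$. So $\rho_2$ is anonymous.

If $h$ is bounded and $E[h\mid\rho_1]=E[h\mid\rho_2]=0$, then $\int_{B_n}h\,d\mu=\int hl_n\,d\mu-\int hk_n\,d\mu=0$ for all $n$. Therefore
$$E[h\mid\rho_1]=E[h\mid\rho_2]=0\quad\Longrightarrow\quad h=0.\tag{5}$$
A fair random choice of a sign has both conditional means equal to zero. By (5), no deterministic choice has this property.

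## 4 Image Convexity of Integral Systems

Let $\kappa\in\mathcal P(\Omega\times S)$ have marginals $\mu$ and $\lambda$. Denote its conditional measures by $\kappa_s\in\mathcal P(\Omega)$ and $\kappa^\omega\in\mathcal P(S)$.

**Definition 4.1** A *$\kappa$-system* is a mapping $G:K\to V$ of the form
$$G(x)(s):=\int g(\omega,s,x(\omega))\,\kappa_s(d\omega),\qquad K:=\{x:\Omega\to U:\ (\omega,x(\omega))\in\Gamma\ \text{a.e.}\},$$
where $\Gamma\subseteq\Omega\times U$, $K\neq\emptyset$, and $g:\Omega\times S\times U\to\mathbb R^r$ is bounded. Its *image* is $\mathcal K:=G(K)$.

No convexity, continuity or compactness is required; in particular, $U$ may be a set of integers. We consider two conditions on $\kappa$.

**(A)** $\kappa_s$ is nonatomic for $\lambda$-a.e. $s$.

**(F)** $\kappa^\omega$ is carried by a finite set for $\mu$-a.e. $\omega$.

The size of the finite set in (F) need not be bounded.

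**Theorem 4.1** *The following statements are equivalent:*

(a) *$\kappa$ satisfies* (A) *and* (F);

(b) *for every $\kappa$-system, every $z\in\operatorname{cl}\operatorname{conv}\mathcal K$ and every $e:S\to\,]0,\infty[$, there is $x\in K$ with $|G(x)-z|\le e$ a.e.;*

(c) *for every $\kappa$-system, $\mathcal K+\operatorname{qi}D=\operatorname{cl}\operatorname{conv}\mathcal K+\operatorname{qi}D$;*

(d) *every $\kappa$-system is subconvexlike;*

(e) *every $\kappa$-system is generalized subconvexlike.*

*Proof* (a)⇒(b). Write $g_x(\omega,s):=g(\omega,s,x(\omega))$. There are finite convex combinations $h_n$ of the functions $g_x$, $x\in K$, such that $\int h_n\,d\kappa_s\to z$ in $V$. They are uniformly bounded. By weak compactness and Mazur's lemma in $L^2(\kappa)$, we may suppose that $h_n\to h$ $\kappa$-a.e. Then $z(s)=\int h\,d\kappa_s$.

By (F) and Lemma 2.1 (v),
$$\kappa^\omega=\sum_{j=1}^{m(\omega)}p_j(\omega)\,\delta_{s_j(\omega)},$$
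with Borel functions $m$, $s_j$ and $p_j>0$. For a.e. $\omega$, the sequence $h_n(\omega,\cdot)$ converges to $h(\omega,\cdot)$ at each of these finitely many points. Hence, up to a null set, $\Omega$ splits into at most countably many nonnull sets $\Omega_1,\Omega_2,\dots$ with the following properties. On $\Omega_i$ the function $m$ is constant, the $p_j$ are bounded away from zero, and there is an index $n_i$ such that
$$|h_{n_i}(\omega,s)-h(\omega,s)|\le e(s)/2\qquad\kappa\text{-a.e. on }\Omega_i\times S.\tag{6}$$

Fix $i$ and write $h_{n_i}=\sum_{l=1}^L\theta_l\,g_{x_l}$. Let $Z:=\Omega_i\times\{1,\dots,L\}$, and let $\gamma$ be the product of the normalized restriction of $\mu$ and the weights $\theta_l$. Put
$$\tau_j(\omega,l):=s_j(\omega),\qquad g^j(\omega,l):=p_j(\omega)\,g_{x_l}(\omega,s_j(\omega)).$$
The law of $(\omega,s_j(\omega))$ under $\gamma$ is bounded by a multiple of $\kappa$. So $\tau_j$ is anonymous by (A), and $\tau_{j*}\gamma$ is bounded by a multiple of $\lambda$.

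Apply Theorem 3.1 to $(g^1,\dots,g^m)$, with $\rho$ constant and a sufficiently small multiple of $e$ as the tolerance. We obtain a pure $\nu$, given by an index $l(\omega)$. Set $x(\omega):=x_{l(\omega)}(\omega)$ on $\Omega_i$. Then
$$\Big|\int_{\Omega_i}(g_x-h_{n_i})\,d\kappa_s\Big|\le2^{-i-1}e(s)\quad\text{a.e.},\tag{7}$$
because this integral is the $\lambda$-density of $\mu(\Omega_i)\sum_j[\tau_{j*}(g^j\nu)-\tau_{j*}(g^j\gamma)]$. Doing this for every $i$ defines $x\in K$. Then (6) and (7) give $|G(x)-z|\le e$.

(b)⇒(c). Let $z\in\operatorname{cl}\operatorname{conv}\mathcal K$ and $v\in\operatorname{qi}D$. Apply (b) with $e:=\frac12\min_iv_i$. Then $z+v-G(x)\in\operatorname{qi}D$. The opposite inclusion is clear.

(c)⇒(d) is immediate, and (d)⇒(e) holds for any mapping [3, Section 3].

(e)⇒(a). For a bounded $w:\Omega\times S\to\mathbb R$, put $W\sigma(s):=\int w(\omega,s)\sigma(\omega)\,\kappa_s(d\omega)$. We first show that
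$$\text{for every } e:S\to\,]0,1]\text{ there is }\sigma:\Omega\to\{-1,1\}\text{ with }|W\sigma|<e\text{ a.e.}\tag{8}$$
Take $U:=\{-1,1\}$, $\Gamma:=\Omega\times U$ and $g:=(uw,-uw,-1)$, and let $v:=\frac12(e,e,1)$. The midpoint of $G(1)+v$ and $G(-1)+v$ is $\frac12(e,e,-1)$. By (e), it belongs to $tG(\sigma)+\operatorname{qi}D$ for some $t\ge0$ and $\sigma\in K$. The third component gives $t>1/2$, and the first two give $t|W\sigma|<e/2$. This proves (8).

Given $a:S\to\Omega$, let $w$ be the indicator of $\{\omega=a(s)\}$. Then $|W\sigma(s)|=\kappa_s\{a(s)\}$ for every $\sigma$. By (8), this quantity vanishes a.e. Thus (A) holds.

Suppose that (F) fails on a set $E_0$ of measure $4\beta>0$. For every $\varepsilon\in\,]0,1[$ there is $B\subseteq S$ such that
$$\lambda(B)+\mu\{\omega\in E_0:\kappa^\omega(B)=0\}<\varepsilon.\tag{9}$$
Indeed, include each cell of $\mathcal J_n$ in $B$ independently with probability $\varepsilon/2$. If $r_n(\omega)$ is the number of cells charged by $\kappa^\omega$, the mean of the left-hand side is
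$$\frac\varepsilon2+\int_{E_0}\Big(1-\frac\varepsilon2\Big)^{r_n}d\mu,$$
and this tends to $\varepsilon/2$.

Using (9), choose recursively sets $B_n$ and numbers $c_n\in\,]0,1[$, with $c_0:=1$, such that
$$\lambda(B_n)<2^{-n}\beta\min_{k<n}c_k,\qquad\mu\{\omega\in E_0:\kappa^\omega(B_n)<2c_n\}<2^{-n}\beta .$$
By Markov's inequality, $\kappa^\omega(\bigcup_{k>n}B_k)\le c_n$ outside a set of measure at most $2^{-n}\beta$. The sets $S_n:=B_n\setminus\bigcup_{k>n}B_k$ are disjoint, and
$$E:=\{\omega\in E_0:\kappa^\omega(S_n)\ge c_n\text{ for all }n\ge1\}$$
has measure at least $2\beta$.

Let $(\sigma_n)$ be dense, in $L^1(\mu)$, in the set of $\{-1,1\}$-valued functions. On $E\times S_n$ put
$$w(\omega,s):=\frac{c_n\sigma_n(\omega)}{\kappa^\omega(S_n)},$$
and put $w:=0$ elsewhere, so that $|w|\le1$. Let $e:=c_n\mu(E)/2$ on $S_n$, and $e:=1$ off these sets. For the function $\sigma$ given by (8),
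$$c_n\Big|\int_E\sigma_n\sigma\,d\mu\Big|=\Big|\int_{S_n}W\sigma\,d\lambda\Big|\le\frac{c_n\,\mu(E)}2\qquad\text{for all }n.$$
This is false when $\sigma_n$ is close to $\sigma$. Hence (F) holds. □

The next two examples separate subconvexlikeness from the neighbouring notions.

**Example 4.1** In Example 3.1, let $\kappa$ be the average of the laws of $(\omega,(j,\rho_j(\omega)))$, $j=1,2$. Take $U:=\{-1,1\}$, $\Gamma:=\Omega\times U$ and $g:=(u,-u)$. Conditions (A) and (F) hold, so $G$ is subconvexlike. But $0$ is the midpoint of $G(1)$ and $G(-1)$, while $0\notin\mathcal K+D$ by (5). Thus $G$ is not convexlike.

**Example 4.2** Let $\kappa$ be Lebesgue measure on $[0,1]^2$, and consider
$$G(x)(s):=\Big(\int_0^sx,\ -\int_0^sx\Big),\qquad x:[0,1]\to\{-1,1\}.$$
Here (A) holds and (F) fails. The mapping is closely convexlike [8]. Take a bounded $e>0$ with essential infimum zero on every interval. A continuous function whose modulus is a.e. at most $e$ vanishes, so $(e,e)\notin\mathcal K+\operatorname{qi}D$. Since $(e,e)$ is the midpoint of $G(\pm1)+(e,e)$, the mapping is not subconvexlike.

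Replacing $g$ by $-g$ gives Theorem 4.1 for the cone $-D$. Thus, under (A) and (F), the convexity hypothesis of [3, Theorem 4.3] holds automatically for the generalized system
$$G(x)-b\in\operatorname{qi}D,\qquad x\in K,\tag{10}$$
where $b\in V$. Its impossibility can be characterized with no further assumption.

**Theorem 4.2** *Assume* (A) *and* (F)*, and put $\mathcal R:=\operatorname{cl}\operatorname{conv}\mathcal K-b$. The following statements are equivalent:*

(i) *system* (10) *is impossible;*

(ii) $\mathcal R\cap\operatorname{qi}D=\emptyset$;

(iii) *there is $\xi_0\in D^*\setminus\{0\}$ such that*
$$\inf_{\xi\in D^*}\ \sup_{x\in K}\ \langle\xi_0+\xi,\,G(x)-b\rangle\le0 .$$

*Proof* (i)⇒(ii). If $z\in\mathcal R\cap\operatorname{qi}D$, then Theorem 4.1 (b), applied to $z+b$ with $e:=\frac12\min_iz_i$, gives a solution of (10).

(ii)⇒(iii). Suppose first that $\mathcal R\cap D\neq\emptyset$, and take a dense sequence $(z_n)$ in it. The sum $\sum_n2^{-n}z_n$ lies in $\mathcal R\cap D$. By (ii), one of its components vanishes on a nonnull set. That component of every element of $\mathcal R\cap D$ then vanishes there. Hence some $\xi_0\in D^*\setminus\{0\}$ annihilates $\mathcal R\cap D$. If $\mathcal R\cap D=\emptyset$, take any $\xi_0\in D^*\setminus\{0\}$.

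Since $g$ is bounded, the convex set $\mathcal R$ is weakly compact. The minimax theorem [23] gives
$$\inf_{\xi\in D^*}\max_{z\in\mathcal R}\langle\xi_0+\xi,z\rangle=\sup_{z\in\mathcal R\cap D}\langle\xi_0,z\rangle\le0 .$$

(iii)⇒(i). A solution $x$ of (10) would satisfy $\langle\xi_0+\xi,G(x)-b\rangle\ge\langle\xi_0,G(x)-b\rangle>0$ for all $\xi\in D^*$. □

**Remark 4.1** The same closed hyperplanes separate $\mathcal K-b$ and $\mathcal R$ from $\operatorname{qi}D$. Hence, under (A) and (F), system (10) is image convex in the sense of [3, Definition 4.1] iff its convex relaxation is. The separation in (iii) is asymptotic; we do not claim that a single separating functional always exists.

## 5 Applications

### 5.1 Applications to Vector Quasi Optimization Problems

Let $f(x):=\int f_0(\omega,x(\omega))\,\mu(d\omega)$, where $f_0:\Omega\times U\to\mathbb R^k$ is bounded. For each $y\in K$, let $G(\cdot;y)$ be a $\kappa$-system on $K$ plus an element of $V$. Let $C(y)\subseteq\mathbb R^k$ be a closed pointed convex cone with nonempty interior. Consider the problem
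$$\min\nolimits_{C(y)}f(x)\quad\text{s.t.}\quad x\in R(y):=\{x\in K:G(x;y)\in D\}.$$
A point $y\in R(y)$ is a *weak vector quasi minimum point* if $f(y)-f(x)\notin\operatorname{int}C(y)$ for all $x\in R(y)$. Put
$$L_{y,\theta}(\xi,x):=\langle\theta,f(x)\rangle-\langle\xi,G(x;y)\rangle .$$

**Theorem 5.1** *Assume* (A) *and* (F)*. Let $y\in K$, and suppose that $G(\tilde x;y)\in\operatorname{qi}D$ for some $\tilde x\in K$. Then $\operatorname{cl}f(R(y))$ is convex, and*
$$\inf_{x\in R(y)}\langle\theta,f(x)\rangle=\sup_{\xi\in D^*}\inf_{x\in K}L_{y,\theta}(\xi,x)\qquad\text{for all }\theta\in\mathbb R^k.\tag{11}$$
*If $y\in R(y)$, then $y$ is a weak vector quasi minimum point iff the right-hand side of* (11) *equals $\langle\theta,f(y)\rangle$ for some $\theta\in C(y)^*\setminus\{0\}$.*

*Proof* Add a point $*$ to $S$ and replace $\kappa$ by $\frac12(\kappa+\mu\otimes\delta_*)$. Conditions (A) and (F) are preserved, and $f$ becomes the part of the system indexed by $*$. So Theorem 4.1 (b) applies to the weakly compact convex set
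$$\mathcal R:=\operatorname{cl}\operatorname{conv}\{(f(x),G(x;y)):x\in K\}.$$
Let $M:=\{a:(a,z)\in\mathcal R\text{ for some }z\in D\}$. This set is compact and convex, and it contains $f(R(y))$.

Take $(a,z)\in\mathcal R$ with $z\in D$, and $t\in\,]0,1[$. The point
$$(a_t,z_t):=(1-t)(a,z)+t\,(f(\tilde x),G(\tilde x;y))$$
lies in $\mathcal R$, and $z_t\in\operatorname{qi}D$. Hence there is $x\in K$ with $|f(x)-a_t|\le t$ and $G(x;y)\ge z_t/2$. Letting $t\downarrow0$ gives $M=\operatorname{cl}f(R(y))$.

By the minimax theorem, the right-hand side of (11) equals $\min_{a\in M}\langle\theta,a\rangle$, which proves (11). Finally, $y\in R(y)$ is a weak vector quasi minimum point iff $M$ misses the open set $f(y)-\operatorname{int}C(y)$. By separation, this holds iff $f(y)$ minimizes some $\theta\in C(y)^*\setminus\{0\}$ over $M$. □

**Remark 5.1** The Slater condition cannot be omitted. In Example 4.1, replace $U$ by $\{-1,0,1\}$ and minimize $-\int x^2d\mu$. By (5), the only feasible point is $x=0$, with value $0$. The dual value is $-1$, as one sees by averaging the Lagrangian over $x=1$ and $x=-1$.

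### 5.2 Applications to Vector Dynamic Variational Inequalities

Consider a network with $r$ links and a population $(\Omega,\mu)$ of users. A point $z\in Z$ consists of a user $\pi(z)$ and a travel plan, such as a route and a departure time. It puts a bounded load $g_a(z)$ on link $a$ at time $\tau_a(z)\in[0,T]$.

Let $\mathcal D$ be the set of $\nu\in\mathcal P(Z)$ with $\pi_*\nu=\mu$ for which every $\tau_a$ is anonymous and has a law with density in $L^p[0,T]$. For $\nu\in\mathcal D$, the flow $H(\nu)\in L^p([0,T],\mathbb R^r)$ has as its $a$-th component the density of $\tau_{a*}(g_a\nu)$. Given capacities $c\in L^p([0,T],\mathbb R^r)$, set
$$\mathcal F:=\{H(\nu):\nu\in\mathcal D,\ H(\nu)\le c\},\qquad\mathcal F_0:=\{H(\nu):\nu\in\mathcal D\text{ pure},\ H(\nu)\le c\}.$$
The set $\mathcal F$ is convex. The set $\mathcal F_0$ describes the flows in which each user follows a single plan.

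For a flow $\bar H$, let $\Psi(\bar H):L^p([0,T],\mathbb R^r)\to\mathbb R^k$ be linear and continuous, and let $C(\bar H)$ be a cone as in Section 5.1. The weak vector dynamic variational inequality on $\mathcal F_0$ asks for $\bar H\in\mathcal F_0$ such that
$$\Psi(\bar H)(H-\bar H)\notin\operatorname{int}C(\bar H)\qquad\text{for all }H\in\mathcal F_0.\tag{12}$$

**Theorem 5.2** *Suppose that $H(\tilde\nu)<c$ a.e., in every component, for some $\tilde\nu\in\mathcal D$. Then $\mathcal F_0$ is dense in $\mathcal F$. Moreover, $\bar H\in\mathcal F_0$ solves* (12) *iff there is $\theta\in C(\bar H)^*\setminus\{0\}$ such that*
$$\langle\theta,\Psi(\bar H)(H-\bar H)\rangle\le0\qquad\text{for all }H\in\mathcal F.$$

*Proof* Let $\nu\in\mathcal D$ satisfy $H(\nu)\le c$. For $t\in\,]0,1[$ put $\gamma:=(1-t)\nu+t\tilde\nu$. Let $\ell_a$ be the density of $\tau_{a*}\gamma$, and define
$$e:=\frac{\min\{t,\ \min_a(c_a-H_a(\gamma))\}}{1+\sum_a\ell_a}.$$
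This function is positive a.e. Apply Theorem 3.1 to the weights $(1,g_1,\dots,g_r)$. It gives a pure $\nu'$ for which each $\tau_a$ is anonymous and has density at most $2\ell_a$, so $\nu'\in\mathcal D$. Also $H(\nu')\le c$ and $|H(\nu')-H(\gamma)|\le t$. Letting $t\downarrow0$ proves density.

Since $\operatorname{int}C(\bar H)$ is open, (12) is therefore equivalent to the same condition on the convex set $\mathcal F$. The last assertion follows by separation in $\mathbb R^k$. □

Thus, under the hypothesis of Theorem 5.2, the model with indivisible choices reduces to a convex model of the kind studied in [3, Section 5.2].

### 5.3 Applications to Assignment Problems

Birkhoff's Problem 111 [24] asks for infinite dimensional versions of the decomposition of doubly stochastic matrices into permutations. Sudakov [14] obtained one for doubly stochastic measures with a density. Losert [17] showed that the decomposition can fail for measures that vanish on graphs. We show that, for these measures, an arbitrarily small distortion of the marginals restores it, with any finite number of factors.

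Let $\tau_1,\dots,\tau_m$ be the coordinates of $Z:=S^m$, where $m\ge2$. A *matching* is a Borel subset of $Z$ on which every $\tau_j$ is injective.

**Theorem 5.3** *Let $\gamma\in\mathcal P(S^m)$ have marginals $\lambda_j$. Suppose that $\gamma\{\tau_i=a\circ\tau_j\}=0$ for all $i\ne j$ and all Borel maps $a:S\to S$. Then, for every $\varepsilon\in\,]0,1[$, we can write $\gamma=\int\nu\,Q(d\nu)$, where $Q$-a.e. $\nu$ is carried by a matching and satisfies*
$$(1-\varepsilon)\lambda_j\le\tau_{j*}\nu\le(1+\varepsilon)\lambda_j,\qquad j=1,\dots,m.\tag{13}$$

*Proof* We may take $S=\Delta$. Fix a dense sequence $(\varphi_i)$ in $C(\Delta)$ and a Borel injection $\iota:Z\to[0,1]$. Let $(j_n)$ take each value in $\{1,\dots,m\}$ infinitely often. Choose $\varepsilon_n\in\,]0,1[$ with $\prod(1-\varepsilon_n)\ge1-\varepsilon$ and $\prod(1+\varepsilon_n)\le1+\varepsilon$.

We claim that, for each $n$, every probability $\gamma'\ll\gamma$ is a countable convex combination of probabilities $\gamma'_i\ll\gamma$ such that
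$$|\tau_{j*}\gamma_i'-\tau_{j*}\gamma'|\le\varepsilon_n\,\tau_{j*}\gamma'\ \text{ for all }j,\qquad\int(\iota-\varphi_i\circ\tau_{j_n})^2\,d\gamma_i'\le\frac1n.\tag{14}$$
To see this, apply Theorem 3.1 to $\gamma'$ with $\pi:=\tau_{j_n}$, the other coordinates as anonymous maps, $g:=1$ and $e:=\varepsilon_n$. Under a pure measure, $\iota$ is a.e. a Borel function of $\tau_{j_n}$. So almost every measure of the lottery satisfies (14) for some $i$. Group these measures according to the least such $i$, and let $\gamma_i'$ be the average over the $i$-th group, omitting null groups. The inequalities (14) are preserved by averaging, and $\gamma_i'$ is bounded by a multiple of $\gamma'$. This proves the claim.

Apply the claim successively for $n=1,2,\dots$, starting from $\gamma$. Kolmogorov's extension theorem gives a random point $z$ with law $\gamma$ and random indices $I=(I_1,I_2,\dots)$ such that the law of $z$ given $I_1,\dots,I_n$ is the measure selected at step $n$. Let $\nu$ be the law of $z$ given $I$. Its mean is $\gamma$. Martingale convergence gives (13) on cylinders, and hence on all Borel sets.

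Fix $j$. By (14), $\varphi_{I_n}(\tau_j(z))\to\iota(z)$ in $L^2$ along the indices with $j_n=j$. Thus $\iota(z)=\psi_j(I,\tau_j(z))$ a.s. for some Borel function $\psi_j$. Almost surely, $\nu$ is carried by
$$\{z:\iota(z)=\psi_j(I,\tau_j(z)),\ j=1,\dots,m\},$$
which is a matching because $\iota$ is injective. □

**Remark 5.2** Under the hypothesis of Theorem 5.3, every Borel set of full $\gamma$-measure contains a matching that covers almost all of each factor. For $m=2$, one-to-one selections were studied by Graf and Mauldin [25]; here we also control the distortion of measure. For $m\ge3$ the statement is a measurable counterpart of the rounding of fractional hypergraph matchings with small codegrees [26].

**Remark 5.3** Theorem 5.3 is false for $\varepsilon=0$. The pair $(\rho_1,\rho_2)$ of Example 3.1 determines $\omega$, so its law satisfies the hypothesis. By (5), this law is an extreme point of the set of measures with its marginals. It is not carried by a matching.

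## 6 Conclusions

For bounded integral systems with image in $L^p$, we have determined the patterns of interaction that guarantee subconvexlikeness with respect to the quasi interior: they are those satisfying (A) and (F). For these patterns, nonconvexity does not affect strict feasibility, and it creates no duality gap under a quasi interior Slater condition. The underlying purification theorem also covers constraints whose location depends on the decision.

Our results do not characterize the patterns for which all systems are convexlike. Example 4.1 shows that these form a strictly smaller class.
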